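# A MULTIPLIER RULE UNDER COVERING FOR ALMOST EVERY RIGHT-HAND SIDE OF A TAME MIXED CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplier rules for control problems with mixed constraints usually rest on a rank condition. Schwarzkopf replaced rank by covering, at the price of a convexity hypothesis, and Clarke, Ledyaev and de Pinho showed by a counterexample that covering alone is not enough. We prove that for tame constraints, covering near the optimal state is enough for almost every right-hand side. The constraint is $\theta(t,x,u)\in y(t)+\Phi$, $u\in U$, where $\theta$ is $C^1$, $U$ is compact, $\Phi$ is closed, and all three are tame (for example, $\theta$ analytic and $U,\Phi$ semialgebraic). For a prevalent set of $y$ in each space $C^\alpha$, $0\le\alpha<1$, and for almost every Brownian path, every local minimizer of every problem with $C^1$ dynamics satisfies a maximum principle, provided the constraint can be solved for $u$ at all nearby states. No rank or convexity condition is imposed. The costate is continuous and of bounded variation. It may have a singular part, such as a local time, but under local covering it can be taken absolutely continuous, and the classical rule holds. The conclusion can fail on an open set of Lipschitz right-hand sides.

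**Key words.** optimal control, necessary conditions, mixed constraints, covering, prevalence, o-minimal structures

**AMS subject classifications.** 49K15, 49K21, 03C64, 60J55

## 1. Introduction.

The multiplier rule for a side condition $\phi(t,x,x')=0$ is classically proved by assuming that the Jacobian of $\phi$ in the velocity has maximal rank. For mixed constraints in optimal control, the corresponding hypothesis is a constraint qualification in the control variable. A general theorem of this kind is due to Clarke and de Pinho [5], and weaker qualifications are studied in [14, 15]. The theory of Dubovitskii and Milyutin (see [9]) admits nonregular mixed inequalities, but it retains full rank for the equalities. Costates for nonregular constraints may jump, and the necessary conditions may degenerate [2].

Schwarzkopf [16] proposed a hypothesis of another nature: the values of the constraint function, as the control varies, should *cover* a ball. His theorem, extended and corrected by Clarke, Ledyaev and de Pinho [6], requires the joint image of the dynamics and the constraint to be convex. An example in [6] shows that without convexity even the ordinary Weierstrass condition can fail.

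It is natural to ask whether such failures are typical. In finite dimensions, Sard's theorem supplies the rank condition, and hence the multiplier rule, for almost every right-hand side [17]. That reasoning is unavailable for trajectories. Under the constraint $u^3=x_1+y(t)$, a change of sign of $x_1+y$ forces a loss of rank, and small perturbations do not remove it.

This article shows that the multiplier rule is generic even though the rank condition is not. We fix a tame $C^1$ constraint with a compact control set and construct a prevalent set of right-hand sides $y\in C^\alpha$, for any $\alpha\in[0,1)$. This set does not depend on the dynamics, the cost, the boundary conditions or the minimizer. For such $y$ and for $C^1$ dynamics, covering near the optimal state yields a maximum principle with a continuous costate of bounded variation (Theorem 3.1). Local covering yields the classical rule, with an absolutely continuous costate and a summable multiplier (Theorem 3.2). Examples show that $\alpha<1$ is needed, that covering at the optimal state alone is insufficient, and that the singular term in Theorem 3.1 can be unavoidable. These results do not contain those of [6], which allow nonsmooth data and have no exceptional right-hand sides.

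The main step is to prove that the constant in the constraint qualification, although unbounded, has bounded integral along all Lipschitz arcs at once. The geometric part is related to Yomdin's theory of near-critical values [19], and it uses tame selections as in [7]. The probabilistic part adapts the method by which Bass and Burdzy [1] bounded Brownian local times on Lipschitz curves. The use of rough paths to regularize differential equations, and its formulation through prevalence, come from [4, 8, 11]; local times also appear in the stochastic maximum principle of [3]. In those works the noise drives the state. Here the problem is deterministic, the state is Lipschitz, and only the constraint is perturbed.

We write $N^L$ and $N^C$ for the limiting and Clarke normal cones, and $\partial_L$ for the limiting subdifferential; see [18]. Closed balls are denoted $B(x,r)$, a superscript $*$ denotes transposition, and $|I|$ is the Lebesgue measure of $I\subset\mathbb R$. The constant $C$ may change from line to line.

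## 2. Preliminaries.

**Tame sets.** Fix an o-minimal structure on the real field, and call its definable sets and functions *tame* [10]. One may take the globally subanalytic sets, in which case semialgebraic sets and restrictions to cubes of real-analytic functions on $\mathbb R^d$ are tame. Objects defined from tame ones by first-order formulas are tame. We need three facts.

**(T1)** A tame family of nonempty sets has a tame selection. In a tame family of maps from subsets of $\mathbb R$ to $\mathbb R^d$, each domain is a union of a uniformly bounded number of points and open intervals, and on each of these intervals the map is $C^1$ with monotone coordinates [10].

**(T2)** There is $M\ge1$, depending only on $d$, such that every bounded tame subset of $\mathbb R^d$ is a finite union of tame sets, within each of which any two points are joined by a curve of length at most $M$ times their distance [13].

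**(T3)** If $u(\cdot)$ is a locally Lipschitz curve in a closed tame set $U$, then for almost every $s$ the vector $u'(s)$ is orthogonal to $N_U^L(u(s))$.

For (T3), take a $C^1$ Whitney stratification of $U$ [10]. Proximal normals at a point are normal to its stratum, and by Whitney's condition (a) so are limiting normals. The curve is tangent to the stratum containing it almost everywhere.

**Rough right-hand sides.** Let $C^\alpha$ be the space of $\alpha$-Hölder functions $[0,1]\to\mathbb R^\kappa$, with $C^0$ the continuous functions. We fix $\alpha$ and $H$ such that

$$0\le\alpha<H<1,\qquad H-\alpha<\beta:=(1-H)^2/2,\tag{2.1}$$

and set $\gamma:=(\beta-H+\alpha)/2$. Every $\alpha\in[0,1)$ admits such an $H$. Given a standard Brownian motion $W$ in $\mathbb R^\kappa$, with filtration $(\mathcal F_t)$, put

$$B^H(t):=\int_0^t(t-s)^{H-1/2}\,dW(s).$$

The paths of $B^H$ are Hölder of every order below $H$. We call a Borel set $Y\subset C^\alpha$ *full* if

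$$y_0+\varsigma B^H\in Y\quad\text{almost surely, for each }y_0\in C^\alpha\text{ and }\varsigma>0.$$

Countable intersections of full sets are full. A full set is prevalent in the sense of [12], and in particular dense. The choice $H=1/2$, $3/8<\alpha<1/2$ gives Brownian perturbations.

**The calibration function.** In the rest of this section, $z=(t,x)$ and $Z=[0,1]\times B(0,R_0)\subset\mathbb R^{1+n}$. The set $U\subset\mathbb R^m$ is compact and tame, and $\theta:\mathbb R^{1+n}\times\mathbb R^m\to\mathbb R^\kappa$ is $C^1$ and tame on every cube. Let $L\ge1$ bound $|u|$ on $U$ and $|D\theta|$ on $Z\times U$.

Let $\mathcal M$ be the set of $(z,u,\lambda,\xi)$ such that

$$z\in Z,\quad u\in U,\quad|\lambda|\ge1,\quad|\xi|\le1,\quad\xi\in D_u\theta(z,u)^*\lambda+N_U^L(u).$$

For $r>0$ define

$$G_r(z,v):=\min\Big\{\frac1r,\ \sup\big(\{1\}\cup\{|\lambda|:(z,u,\lambda,\xi)\in\mathcal M,\ |\theta(z,u)-v|\le r\}\big)\Big\}.$$

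Apart from the truncations, this is the best constant in the calibrated constraint qualification of [5, 6]. We aim to bound its integral along arcs independently of $r$.

The first lemma places the nearly critical values near finitely many Lipschitz graphs. Given a unit vector $e\in\mathbb R^\kappa$, we write $\bar v:=v-\langle e,v\rangle e$.

**LEMMA 2.1.** *There are $K\ge L$ and a finite cover of $\mathcal M$ by tame subsets $\mathcal M_i$ with the following property. For each $i$ there are a unit vector $e$ and a tame $K$-Lipschitz function of the form $\rho_i(z,v)=\langle e,v\rangle-c(z,\bar v)$ such that*

$$\big|\lambda/|\lambda|-e\big|\le1/4,\qquad|\rho_i(z,\theta(z,u))|\le K/|\lambda|\qquad\text{on }\mathcal M_i.$$

*Proof.* Take $M$ from (T2) in dimension $n+\kappa+m+2$, and set $A:=12LM$. Cover the unit sphere by finitely many balls of radius $1/(4M)$ centered on it. Let $e$ be one of the centers, and consider the elements of $\mathcal M$ for which $\nu:=\lambda/|\lambda|$ lies in that ball. Map them to

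$$(Az,\ v,\ A\sigma u,\ A\sigma),\qquad\text{where }v=\theta(z,u),\ \sigma=1/|\lambda|.$$

Decompose the image by (T2). The preimages of the pieces are the sets $\mathcal M_i$.

Along a unit-speed curve joining two points of a piece, $\sigma$ has a positive minimum, so $u$ is Lipschitz. By (T3), almost everywhere,

$$|\langle\nu,v'\rangle|=|\langle\nu,D_z\theta\,z'\rangle+\sigma\langle\xi,u'\rangle|\le L|z'|+|(\sigma u)'|+L|\sigma'|\le\frac{3L}A=\frac1{4M}.$$

Hence $|\langle e,v'\rangle|\le1/(2M)$. By (T2), the values of $\langle e,v\rangle$ at two points of the piece differ by at most half their distance. It follows that

$$|\langle e,v_1-v_2\rangle|\le A|z_1-z_2|+|\bar v_1-\bar v_2|+2AL(\sigma_1+\sigma_2).\tag{2.2}$$

Define, with the infimum taken over the piece,

$$c(z,\bar v):=\inf\big\{\langle e,v_1\rangle+A|z-z_1|+|\bar v-\bar v_1|+2AL\sigma_1\big\}.$$

This function is finite, tame and Lipschitz. On the piece, (2.2) gives $|\langle e,v\rangle-c(z,\bar v)|\le2AL\sigma$. We may take $K=2AL+2$. □

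The following refinement is needed only for Theorem 3.2. Let $\tau=(h,\delta,\delta')$, where $0<\delta\le h\le1$ and $\delta'>0$. An element of $\mathcal M$ is *$\tau$-flat* if

$$w\in U,\quad|w-u|\le\delta,\quad|\theta(z,w)-\theta(z,u)|\le\delta'\ \Longrightarrow\ \langle\xi,w-u\rangle\le h\delta.$$

Every element is $\tau_0$-flat for $\tau_0:=(1,1,1)$. For $0<\eta\le1/(8K)$ and $q\in Z\times\mathbb R^\kappa$, set

$$g_i^{\eta,\tau}(q):=\sup\big\{|\lambda|:(z,u,\lambda,\xi)\in\mathcal M_i\text{ is }\tau\text{-flat},\ |(z,\theta(z,u))-q|\le\eta|\rho_i(q)|\big\}.$$

The value is taken to be $0$ if $\rho_i(q)=0$ or if there is no such element. Each competing element has $|\rho_i(z,\theta(z,u))|\ge|\rho_i(q)|/2$, so

$$g_i^{\eta,\tau}\le2K/|\rho_i|.\tag{2.3}$$

This bound is not integrable across the graph $\{\rho_i=0\}$, but the function itself is. A *vertical line* is a line in $Z\times\mathbb R^\kappa$ with direction $(0,e)$. We parametrize it as $q(s)$, with $\rho_i(q(s))=s$.

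**LEMMA 2.2.** *There is $C$, independent of $\eta$ and $\tau$, such that on every vertical line*

$$\int_{\mathbb R}g_i^{\eta,\tau}(q(s))\,ds\le C,\qquad\int_{|s|\le\delta'/3}g_i^{\eta,\tau}(q(s))\,ds\le C(\eta+h).$$

*Proof.* Write $g(s)$ for the integrand. Where $g(s)>0$, select a competing element $(z,u,\lambda,\xi)(s)$ with $|\lambda|\ge g/2$, tamely in $s$, $\eta$, $\tau$ and the line. With $v=\theta(z,u)$, we have

$$(z(s),v(s))=q(s)+s\varphi(s),\qquad|\varphi(s)|\le\eta.$$

By (T1), up to finitely many points, $\{g>0\}$ is a bounded number of intervals on which the selection is $C^1$, and

$$\int|u'|+\int|\xi'|\le C,\qquad\int|\varphi'|\le C\eta.$$

By (T3), $\langle\lambda,v'-D_z\theta\,z'\rangle=\langle\xi,u'\rangle$ almost everywhere. Since $(z',v')=(0,e)+\varphi+s\varphi'$, we obtain

$$\tfrac34|\lambda|\le\langle\xi,u'\rangle+2L|\lambda|\big(\eta+|s||\varphi'|\big).$$

Now $2L\eta\le1/4$, and $|s||\lambda|\le2K$ by (2.3). Therefore

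$$g\le2|\lambda|\le4\langle\xi,u'\rangle+16KL|\varphi'|.\tag{2.4}$$

Integration gives the first estimate.

For the second, restrict to $|s|\le\delta'/3$ and cut the intervals into at most $C/\delta$ subintervals on which $u$ and $\xi$ have variation at most $\delta$. If $s_1<s_2$ lie in one of them, then

$$|\theta(z(s_1),u(s_2))-\theta(z(s_1),u(s_1))|\le|v(s_2)-v(s_1)|+L|z(s_2)-z(s_1)|\le\delta'.$$

Flatness at $s_1$ thus gives

$$\int_{s_1}^{s_2}\langle\xi,u'\rangle\le\langle\xi(s_1),u(s_2)-u(s_1)\rangle+\delta^2\le2h\delta.$$

Sum over the subintervals and use (2.4). □

The next lemma is the only probabilistic estimate required. Its proof follows [1, Lemma 2.1].

**LEMMA 2.3.** *Let $y=y_0+\varsigma B^H$, and let $I\subset[0,1]$ be an interval. Let $\psi:\mathbb R^\kappa\to\mathbb R$ be a bounded Borel function with $\int|\psi|\le1$ on every line parallel to $e$. Then, for integers $j\ge1$,*

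$$\mathbb P\Big(\Big|\int_I\psi(y(t))\,dt\Big|>Cj|I|^{1-H}\Big)\le2^{-j}.$$

*If, on each such line, $\psi$ also has integral zero and is supported in a segment of length $D|I|$, then the exponent $1-H$ may be replaced by $1-H+\beta$. The constant depends only on $H,\varsigma,D$.*

*Proof.* Let $I=[t_0,t_1]$ and $V(s):=\int_s^{t_1}\psi(y(t))\,dt$. Given $\mathcal F_s$, the vector $y(t)$, $t>s$, is Gaussian with covariance $\sigma^2\mathrm{Id}$, where $\sigma^2=\varsigma^2(t-s)^{2H}/(2H)$. Integrating first in the direction $e$ gives $\mathbb E[|\psi(y(t))|\mid\mathcal F_s]\le C/\sigma$. Hence

$$\mathbb E\Big[\int_s^{t_1}|\psi(y)|\,dt\ \Big|\ \mathcal F_s\Big]\le A_1:=C|I|^{1-H}.$$

The one-dimensional Gaussian density has Lipschitz constant $C/\sigma^2$. Under the additional hypothesis, therefore,

$$|\mathbb E[\psi(y(t))\mid\mathcal F_s]|\le C\min\{\sigma^{-1},|I|\sigma^{-2}\}\le C|I|^{1-H}\sigma^{H-2}.$$

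Since $1-H(2-H)=2\beta$, this yields $|\mathbb E[V(s)\mid\mathcal F_s]|\le A_2:=C|I|^{1-H+2\beta}$. The identity $V(s)^2=2\int_s^{t_1}\psi(y(t))V(t)\,dt$ then gives $\mathbb E[V(s)^2\mid\mathcal F_s]\le2A_1A_2$.

Thus $\mathbb E[|V(s)|\mid\mathcal F_s]\le A$, with $A=A_1$ in the first case and $A=(2A_1A_2)^{1/2}$ in the second. As $V$ is bounded and continuous, this extends to stopping times. Between two stopping times, the integral of $\psi(y)$ therefore has conditional mean modulus at most $2A$. Starting from any stopping time, the integral consequently reaches modulus $4A$ with conditional probability at most $1/2$. Iterate $j$ times. □

Let $\mathcal Z_\Lambda$ be the set of $\Lambda$-Lipschitz maps $z:[0,1]\to Z$. In the next statement, the integrands are evaluated at $(z(t),y(t))$.

**PROPOSITION 2.4.** *There is a full set $Y\subset C^\alpha$ such that the following hold for every $y\in Y$, every $i$, every integer $\Lambda\ge1$, and all rational $\tau$ and $\eta\le1/(32K)$.*

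(a) *There is $C$ such that, for all $z\in\mathcal Z_\Lambda$, all $r>0$ and all intervals $I\subset[0,1]$,*

$$\int_I\big(g_i^{\eta,\tau}+r^{-1}\mathbf 1_{\{|\rho_i|\le r\}}\big)\,dt\le C|I|^\gamma.$$

(b) *There is $C_0$, independent of $\eta$ and $\tau$, such that*

$$\limsup_{r\downarrow0}\ \sup_{z\in\mathcal Z_\Lambda}\int_0^1g_i^{\eta,\tau}\mathbf 1_{\{|\rho_i|\le r\}}\,dt\le C_0(\eta+h).$$

*Proof.* There are countably many choices of $(i,\Lambda,\eta,\tau)$. We construct a full set for each and intersect them. Fix one choice, and omit $i$ and $\tau$ from the notation.

*Step 1: discretization.* Put $\epsilon:=\eta/8$ and fix an integer $Q\ge2\Lambda/\epsilon$. For $k\ge0$, divide $[0,1]$ into $Q2^k$ equal intervals, called *$k$-intervals*. Let $Z_k\subset Z$ be an $\epsilon2^{-k-1}$-net with at most $C2^{(n+1)k}$ points. For $z\in\mathcal Z_\Lambda$, let $z_k(\cdot)$ be constant on each $k$-interval, equal to a point of $Z_k$ nearest to the value of $z$ at its left endpoint. Then $|z_k(t)-z(t)|\le\epsilon2^{-k}$.

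Define

$$g_k:=g^{2\eta}\mathbf 1_{\{2^{-k-2}\le|\rho|\le2^{-k+1}\}},\qquad\chi_k:=2^{k-3}\mathbf 1_{\{|\rho|\le2^{-k+2}\}},\qquad b_k(z,v):=\int_{\mathbb R}g_k(z,v+se)\,ds.$$

On each vertical line, $\chi_k$ has integral $1$ and $b_k$ is constant. The $b_k$ are uniformly bounded by Lemma 2.2.

Suppose $|\rho(q)|\ge2^{-k-2}$ and $|q-q'|\le\epsilon2^{-k}$. Then $|\rho(q')|/|\rho(q)|\in[3/4,5/4]$. Comparing the balls in the definition of $g^\eta$ gives $g^\eta(q)\le g^{2\eta}(q')$ and $g^{2\eta}(q)\le g^{4\eta}(q')$. Consequently, for every $v$,

$$\big(g^\eta\mathbf 1_{\{2^{-k-1}<|\rho|\le2^{-k}\}}\big)(z(t),v)\le g_k(z_k(t),v)\le\big(g^{4\eta}\mathbf 1_{\{2^{-k-3}\le|\rho|\le2^{-k+2}\}}\big)(z(t),v).\tag{2.5}$$

We also have

$$2^l\mathbf 1_{\{|\rho|\le2^{-l}\}}(z(t),v)\le8\chi_l(z_k(t),v)\qquad(0\le l\le k).\tag{2.6}$$

*Step 2: the full set.* For $z\in Z_k$, let $\Psi_k(z)$ consist of the functions

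$$g_k(z,\cdot)-b_k(z,\cdot)\chi_k(z,\cdot)\qquad\text{and}\qquad b\,\big(\chi_{k+1}(z',\cdot)-\chi_k(z,\cdot)\big).$$

Here $z'\in Z_{k+1}$ satisfies $|z'-z|\le2\epsilon2^{-k}$, and $b$ is either $1$ or $b_l(z'',\cdot)$ with $l\le k$, $z''\in Z_l$. Each of these functions is bounded and vanishes where $|\rho(z,\cdot)|>2^{-k+2}$. On lines parallel to $e$, they have integral zero and uniformly bounded $L^1$ norms.

Consider the $y\in C^\alpha$ for which there is $C$ such that, for all $k\ge0$ and $z\in Z_k$,

$$\Big|\int_I\psi(y(t))\,dt\Big|\le C(k+1)2^{-k(1-H+\beta)}\quad\text{for }\psi\in\Psi_k(z)\text{ and }(k+1)\text{-intervals }I,\tag{2.7}$$

$$\int_I\chi_l(z,y(t))\,dt\le C(k+1)2^{-k(1-H)}\quad\text{for }l\le k\text{ and }k\text{-intervals }I.\tag{2.8}$$

These $y$ form a Borel set. There are at most $C2^{Ck}$ conditions at level $k$. Lemma 2.3, with $j$ a large multiple of $k+1$, and the Borel–Cantelli lemma show that the set is full. Fix $y$ in it. The rest of the proof is deterministic.

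*Step 3: summing the errors.* Write $\chi_k[t]:=\chi_k(z_k(t),y(t))$, and similarly $g_k[t]$ and $b_k[t]$. Set

$$M_k:=1+\max_{l\le k}\ \sup_{z\in\mathcal Z_\Lambda}\int_0^1\chi_l[t]\,dt<\infty.$$

Call a $(k+1)$-interval *active* if $\chi_k[t]\ne0$ somewhere in it. Since $y\in C^\alpha$, we have $|\rho(z(t),y(t))|\le C_12^{-\alpha k}$ throughout each active interval, for some $C_1\ge1$. Let $l\le k$ be the largest integer with $2^{-l}\ge C_12^{-\alpha k}$. If $l\ge0$, then $\chi_l[t]=2^{l-3}$ on the active intervals, so their total length is at most $C2^{-\alpha k}M_k$. If $l<0$, this bound is trivial. Hence there are at most $C2^{(1-\alpha)k}M_k$ active intervals.

Let $\psi_t\in\Psi_k(z_k(t))$ be constant in $t$ on each $(k+1)$-interval, and let $J$ be a union of such intervals. Only active intervals contribute to the following integral, so (2.7) gives

$$\Big|\int_J\psi_t(y(t))\,dt\Big|\le C(k+1)2^{-2\gamma k}M_k\le C2^{-\gamma k}M_k.\tag{2.9}$$

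Applied to $\chi_{k+1}[t]-\chi_k[t]$, this yields $M_{k+1}\le(1+C2^{-\gamma k})M_k$. Thus $(M_k)$ is bounded, and the factor $M_k$ can be dropped from (2.9).

*Step 4: conclusion.* Let $J$ be a union of $k_0$-intervals, and let $k_0\le k\le k_1$. We have

$$g_k[t]=b_k[t]\chi_{k_1}[t]+\big(g_k[t]-b_k[t]\chi_k[t]\big)-\sum_{l=k}^{k_1-1}b_k[t]\big(\chi_{l+1}[t]-\chi_l[t]\big).$$

By (2.9), $\int_Jg_k[t]\,dt\le\int_Jb_k[t]\chi_{k_1}[t]\,dt+C2^{-\gamma k}$. Let $m(k_0)$ be the supremum, over vertical lines, of the integral of $g^{4\eta}$ on $|s|\le2^{-k_0+2}$. The second inequality in (2.5) gives $\sum_{k\ge k_0}b_k[t]\le6m(k_0)$. Sum over $k$, let $k_1\to\infty$, and use the first inequality in (2.5):

$$\int_Jg^\eta\mathbf 1_{\{|\rho|\le2^{-k_0}\}}\,dt\le6m(k_0)\sup_{k\ge k_0}\int_J\chi_k[t]\,dt+C2^{-\gamma k_0}.\tag{2.10}$$

For (a), let $J$ be a single $k_0$-interval. By (2.8) and (2.9), $\int_J\chi_k[t]\,dt\le C2^{-\gamma k_0}$ for all $k\ge k_0$. Lemma 2.2 then bounds (2.10) by $C2^{-\gamma k_0}$. By (2.3), (2.6) and (2.8), each region $2^{-l-1}<|\rho|\le2^{-l}$ with $0\le l<k_0$ contributes at most $C(k_0+1)2^{-k_0(1-H)}$ to $\int_Jg^\eta$. On $|\rho|>1$ we have $g^\eta\le2K$. Since $\gamma<1-H$, the total is at most $C2^{-\gamma k_0}$.

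The same estimates for $\chi_l$, together with (2.6), bound $\int_Jr^{-1}\mathbf 1_{\{|\rho|\le r\}}$ by $C2^{-\gamma k_0}$ for every $r$. Any interval $I$ is covered by a bounded number of $k_0$-intervals with $2^{-k_0}$ comparable to $|I|$. This proves (a).

For (b), take $J=[0,1]$ in (2.10). We have $\chi_k[t]\le2^{k-3}\mathbf 1_{\{|\rho|\le2^{-k+3}\}}(z(t),y(t))$. Part (a), for one fixed choice of $(\eta,\tau)$, therefore bounds the supremum in (2.10) independently of $\eta$ and $\tau$. For large $k_0$, Lemma 2.2 gives $m(k_0)\le C(4\eta+h)$. □

**COROLLARY 2.5.** *For $y\in Y$ and $\Lambda\ge1$ there is $C$ such that, for all $z\in\mathcal Z_\Lambda$, all $r>0$ and all intervals $I\subset[0,1]$,*

$$\int_IG_r(z(t),y(t))\,dt\le C|I|^\gamma.$$

*Proof.* For a fixed $\eta$, the definitions give $G_r\le1+\sum_i\big(g_i^{\eta,\tau_0}+r^{-1}\mathbf 1_{\{|\rho_i|\le r/\eta\}}\big)$. Apply Proposition 2.4(a). □

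## 3. The main theorem.

For a continuous function $y:[0,1]\to\mathbb R^\kappa$, we study the problem

$$(Q_y)\quad\begin{cases}\text{Minimize }\ell(x(0),x(1))\ \text{ subject to}\\ \quad x'(t)=f(t,x(t),u(t))\quad\text{a.e.}\\ \quad\theta(t,x(t),u(t))\in y(t)+\Phi\quad\text{a.e.}\\ \quad u(t)\in U\quad\text{a.e.}\\ \quad(x(0),x(1))\in E.\end{cases}$$

An admissible process $(x_*,u_*)$ is a *local minimum* if it is optimal among the admissible processes for which $\|x-x_*\|_\infty$ and $\|u-u_*\|_1$ are sufficiently small. Set

$$S(t,x):=\{u\in U:\theta(t,x,u)\in y(t)+\Phi\}.$$

**Hypotheses for Theorem 3.1.**

**[H1]** The function $\theta$ is $C^1$ and tame on every cube. The set $U$ is compact and tame, and $\Phi$ is closed and tame.

**[H2]** The cost $\ell$ is locally Lipschitz, and $E$ is closed.

**[H3]** The function $f$ is measurable in $t$ and $C^1$ in $(x,u)$. On bounded sets, $f$ and $D_{x,u}f$ are bounded, and $D_{x,u}f$ is continuous in $(x,u)$ uniformly in $t$.

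**[H4]** (Covering.) For some $\varepsilon>0$, we have $y(t)\in\theta(t,x,U)-\Phi$ for all $t\in[0,1]$ and $x\in B(x_*(t),\varepsilon)$.

Hypothesis [H4] says only that $S(t,x)$ is nonempty near the optimal state. Given [H1], it follows from the covering and convexity hypotheses of [6].

Let $\mathcal A(t)$ be the set of pairs $(u,\nu)$ with $u\in S(t,x_*(t))$, $|\nu|=1$, and

$$\nu\in N_\Phi^L\big(\theta(t,x_*(t),u)-y(t)\big),\qquad-D_u\theta(t,x_*(t),u)^*\nu\in N_U^L(u).$$

The closed set $T:=\{t:\mathcal A(t)\ne\emptyset\}$ consists of the times at which the usual constraint qualification fails at some admissible control value. Below, $[t]$ denotes evaluation at $(t,x_*(t),u_*(t))$.

**THEOREM 3.1.** *Assume* [H1] *and* (2.1). *There is a full set $Y\subset C^\alpha$, depending only on $\theta,U,\Phi,\alpha,H$, with the following property. Let $y\in Y$, let $\ell,E,f$ satisfy* [H2] *and* [H3], *and let $(x_*,u_*)$ be a local minimum for $(Q_y)$ satisfying* [H4].

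*Then $T$ has Lebesgue measure zero. Moreover, there exist $\lambda_0\ge0$, a continuous function $p$ of bounded variation, a summable function $\lambda$, and a finite nonatomic measure $\mu\ge0$ carried by $T$, which satisfy* **nontriviality** *and* **transversality**,

$$\lambda_0+\|p\|_\infty=1,\qquad(p(0),-p(1))\in\lambda_0\partial_L\ell(x_*(0),x_*(1))+N_E^L(x_*(0),x_*(1)),$$

*the* **adjoint equation**

$$-dp=\big(D_xf[t]^*p(t)-D_x\theta[t]^*\lambda(t)\big)\,dt-\zeta(t)\,d\mu,\tag{3.1}$$

*where $\zeta$ is a Borel function with*

$$\zeta(t)\in\operatorname{co}\{D_x\theta(t,x_*(t),u)^*\nu:(u,\nu)\in\mathcal A(t)\}\quad\mu\text{-a.e.},$$

*the* **stationarity conditions**

$$\lambda(t)\in N_\Phi^C(\theta[t]-y(t)),\qquad D_uf[t]^*p(t)-D_u\theta[t]^*\lambda(t)\in N_U^C(u_*(t))\quad\text{a.e.},$$

*and, for almost every $t$, the* **Weierstrass condition**

$$u\in S(t,x_*(t))\ \Longrightarrow\ \langle p(t),f(t,x_*(t),u)\rangle\le\langle p(t),f[t]\rangle.$$

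*The function $p$ vanishes either nowhere or identically.*

*Proof.* We first reduce to $\Phi=\{0\}$. Introduce a slack control $\phi$, replace $\theta$ by $\theta-\phi$, and replace $U$ by $U\times(\Phi\cap B(0,R_0))$. For a sufficiently large integer $R_0$, the bound on $\phi$ is inactive at feasible points near $x_*$, and $B(x_*(t),1)\subset B(0,R_0)$. The hypotheses carry over, and the conclusions for the new problem are the stated ones. We take $Y$ to be the intersection, over $R_0$, of the sets given by Proposition 2.4.

After a cutoff in $x$, we may assume that $f$ and $D_{x,u}f$ are bounded for $u\in\operatorname{co}U$. A process is then determined by $\omega=(x(0),u)$, with $u$ measurable and $U$-valued. These pairs form a complete space under the metric

$$d(\omega,\tilde\omega):=|x(0)-\tilde x(0)|+\|u-\tilde u\|_1.$$

Choose $\varepsilon_0>0$ so that local optimality and [H4] apply within distance $2\varepsilon_0$ of $\omega_*:=(x_*(0),u_*)$, and so that the corresponding arcs $(t,x(t))$ belong to one class $\mathcal Z_\Lambda$. Let $\Omega$ be the closed ball of radius $\varepsilon_0$ about $\omega_*$. The *defect* of a process is $\Delta(t):=\theta(t,x(t),u(t))-y(t)$.

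*Step 1: restoring feasibility.* If $(t,x)\in Z$, $S(t,x)\ne\emptyset$ and $u\in U$, then

$$|\theta(t,x,u)-y(t)|\le r\ \Longrightarrow\ \operatorname{dist}(u,S(t,x))\le2Lr\,G_r(t,x,y(t)).\tag{3.2}$$

This is clear when $G_r=1/r$. Otherwise, take $k>G_r$ and let $w$ minimize $|\theta(t,x,w)-y(t)|+|w-u|/k$ over $U$. The minimum is at most $r$. If $\theta(t,x,w)\ne y(t)$, Fermat's rule gives an element $((t,x),w,\lambda,\xi)\in\mathcal M$ with $|\lambda|=k$, contradicting $k>G_r$. Hence $w\in S(t,x)$ and $|w-u|\le kr$, which proves (3.2).

We claim that *the distance from $\omega\in\Omega$ to the processes with zero defect tends to zero as $\|\Delta\|_2\to0$*. We use Filippov's iteration, starting from $(x^0,u^0)=(x,u)$. Choose $u^{k+1}(t)$ measurably as a point of $S(t,x^k(t))$ nearest to $u^k(t)$, and let $x^{k+1}$ be the corresponding state with initial value $x(0)$. By (3.2) and Corollary 2.5,

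$$\|u^1-u^0\|_1\le Cr+2L\|\Delta\|_2^2/r^2\qquad(r>0).$$

Thus $\|u^1-u^0\|_1\to0$ as $\|\Delta\|_2\to0$.

For $k\ge1$, the defect of $(x^k,u^k)$ is at most $L|x^k-x^{k-1}|$. Divide $[0,1]$ into consecutive intervals $I_l$, and put $D_l^k:=\int_{I_l}|u^{k+1}-u^k|$. Gronwall's inequality, (3.2) and Corollary 2.5 give

$$D_l^k\le C|I_l|^\gamma\sum_{i\le l}D_i^{k-1}\le\frac14\sum_{i\le l}D_i^{k-1}$$

for a sufficiently fine fixed partition. The sum $\sum_l2^{-l}D_l^k$ is therefore at least halved at each step, and $\sum_k\|u^{k+1}-u^k\|_1\le C\|u^1-u^0\|_1$. When the right side is below $\varepsilon_0$, the same estimate shows inductively that the iterates stay within $2\varepsilon_0$ of $\omega_*$ and are well defined. They converge to a process with zero defect, proving the claim.

*Step 2: approximate extremals.* For $0<a<\varepsilon_0/2$, define

$$J(\omega):=\max\big\{\ell(x(0),x(1))-\ell(x_*(0),x_*(1))+a^2,\ \operatorname{dist}((x(0),x(1)),E)\big\}.$$

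Let $\Omega_0$ be the closed subset of $\Omega$ on which the defect vanishes. Then $J>0$ on $\Omega_0$, and $J(\omega_*)=a^2$. Ekeland's principle gives $\bar\omega\in\Omega_0$ such that $d(\bar\omega,\omega_*)\le a$, $J(\bar\omega)\le a^2$, and

$$J(\bar\omega)\le J(\omega)+a\,d(\omega,\bar\omega)\qquad(\omega\in\Omega_0).$$

Next put $J_P:=J+\frac P2\|\Delta\|_2^2$. A second application gives a point $\omega_P$ that minimizes $J_P+2a\,d(\cdot,\omega_P)$ on $\Omega$ and satisfies

$$J_P(\omega_P)+2a\,d(\omega_P,\bar\omega)\le J(\bar\omega).$$

In particular $d(\omega_P,\omega_*)\le3a/2$, and the defect of $\omega_P$ tends to zero in $L^2$ as $P\to\infty$. Step 1 supplies $\tilde\omega_P\in\Omega_0$ with $d(\tilde\omega_P,\omega_P)\to0$. The last two displays give

$$J(\bar\omega)+a\,d(\tilde\omega_P,\bar\omega)\le J(\tilde\omega_P)+2a\,d(\tilde\omega_P,\bar\omega)\le J(\bar\omega)+o(1).$$

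Hence $\omega_P\to\bar\omega$, and $J(\omega_P)>0$ for large $P$.

Choose $a_j\to0$ and $P_j\to\infty$ with this positivity property. Denote the resulting processes by $(x_j,u_j)$ and their defects by $\Delta_j$, and set $\lambda_j:=P_j\Delta_j$. Along a subsequence, $x_j\to x_*$ uniformly and $u_j\to u_*$ almost everywhere.

Each $(x_j,u_j)$ is a local minimum of a problem with no endpoint or mixed constraints. It becomes a strong local minimum on adjoining the state $\int_0^t|u-u_j|$. The standard maximum principle [18, Theorem 6.2.1] applies in normal form and gives an arc $p_j$ with

$$-p_j'=D_xf(t,x_j,u_j)^*p_j-D_x\theta(t,x_j,u_j)^*\lambda_j.\tag{3.3}$$

Writing $F_{j,t}(w):=\langle p_j(t),f(t,x_j(t),w)\rangle-2a_j|w-u_j(t)|$, we also have, almost everywhere,

$$u_j(t)\ \text{ maximizes }\ F_{j,t}(w)-\tfrac12P_j|\theta(t,x_j(t),w)-y(t)|^2\ \text{ over }w\in U.\tag{3.4}$$

By the subdifferential rule for a maximum, transversality reads

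$$(p_j(0),-p_j(1))\in\lambda_{0j}\partial_L\ell(x_j(0),x_j(1))+(1-\lambda_{0j})n_j+B(0,2a_j),\tag{3.5}$$

where $\lambda_{0j}\in[0,1]$. If $\lambda_{0j}<1$, the distance term in $J$ is active, hence positive. In that case $n_j$ is a unit proximal normal to $E$ at a point nearest to $(x_j(0),x_j(1))$.

*Step 3: bounds on the multipliers.* Let $I$ be an interval, and let $R\ge C_f(\sup_I|p_j|+a_j)$, where $C_f\ge2$ bounds $|D_uf|$. For $t\in I$, the function $F_{j,t}$ is $R$-Lipschitz on $U$. Fermat's rule in (3.4) gives a vector $\xi_j(t)$ with

$$\xi_j\in D_u\theta(t,x_j,u_j)^*\lambda_j+N_U^L(u_j),\qquad|\xi_j-D_uf(t,x_j,u_j)^*p_j|\le2a_j,\qquad|\xi_j|\le R.\tag{3.6}$$

Comparison in (3.4) with a nearest point of $S(t,x_j)$ gives

$$\tfrac12P_j|\Delta_j|^2\le R\operatorname{dist}(u_j,S(t,x_j))\le2LR.\tag{3.7}$$

With $r:=(4LR/P_j)^{1/2}$, we obtain $|\Delta_j|\le r$ and $|\lambda_j|\le4LR/r$. Whenever $|\lambda_j|\ge R$, the point $((t,x_j),u_j,\lambda_j/R,\xi_j/R)$ belongs to $\mathcal M$. Therefore

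$$|\lambda_j(t)|\le4LR\,G_r(t,x_j(t),y(t))\quad\text{a.e. on }I.\tag{3.8}$$

Corollary 2.5 is uniform in $r$. Together with (3.3), it yields

$$\int_I\big(|\lambda_j|+|p_j'|\big)\,dt\le C|I|^\gamma\big(\sup_I|p_j|+a_j\big).\tag{3.9}$$

If $C|I|^\gamma\le1/2$, it follows that $\sup_I|p_j|\le2|p_j(s)|+a_j$ for every $s\in I$. The values $p_j(1)$ are bounded by (3.5). Thus the $p_j$ are uniformly bounded, equicontinuous and of uniformly bounded variation, and the $\lambda_j$ are bounded in $L^1$.

Pass to a subsequence along which $p_j\to p$ uniformly and $\lambda_{0j}\to\lambda_0$. The inequality $\sup_I|p|\le2|p(s)|$ on short intervals shows that $p$ vanishes nowhere or identically. Transversality follows from (3.5). If $\lambda_0=0$, then (3.5) gives $|(p(0),p(1))|=1$, so nontriviality holds after a final rescaling.

From now on, fix one $R\ge1$ that is valid on $[0,1]$ for all $j$. By (3.7), $\|\Delta_j\|_\infty\to0$.

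*Step 4: the limit outside $T$.* For $t\in T$ we have $G_r(t,x_*(t),y(t))=1/r$ for all $r$. Corollary 2.5 gives $|T|\le Cr$, so $T$ is null.

For $t$ in a compact set disjoint from $T$, the quantity $G_r(t,x,y(t))$ is bounded when $r$ and $|x-x_*(t)|$ are small. Otherwise, normalizing the vectors $\lambda$ and passing to the limit would produce an element of $\mathcal A(t)$ at a point of that set. By (3.8) and a diagonal argument, we may assume that $\lambda_j$ converges weak* in $L^\infty$ on each such set. The limit $\lambda$ is summable, by the $L^1$ bound.

For almost every $t$, each cluster point $\bar\lambda$ of the bounded sequence $\lambda_j(t)$ satisfies $D_uf[t]^*p(t)-D_u\theta[t]^*\bar\lambda\in N_U^L(u_*(t))$, by (3.6). By Mazur's lemma, $\lambda(t)$ lies almost everywhere in the convex hull of these cluster points. This proves stationarity.

If $t\notin T$ and $w\in S(t,x_*(t))$, then (3.2) and the local bound on $G_r$ provide $w_j\in S(t,x_j(t))$ converging to $w$. Inserting $w_j$ in (3.4) and passing to the limit proves the Weierstrass condition.

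*Step 5: the limit on $T$.* Let $m_j$ be the image of $|\lambda_j|\,dt$ under $t\mapsto(t,u_j,\lambda_j/|\lambda_j|)$. Along a subsequence, $m_j$ converges weak* to a measure $m$ in the variables $(t,u,\nu)$. Since $\|\Delta_j\|_\infty\to0$, we have $u\in S(t,x_*(t))$ on its support. Let $\mu$ be the restriction to $T$ of its time marginal. It has no atoms, by (3.9).

The function

$$\Theta(t,u,\nu):=\operatorname{dist}\big(-D_u\theta(t,x_*(t),u)^*\nu,\ N_U^L(u)\big)$$

is lower semicontinuous. By (3.6), $|\lambda_j|\,\Theta(t,u_j,\lambda_j/|\lambda_j|)\le R+o(1)|\lambda_j|$, uniformly in $t$. Hence the time marginal of $\Theta\,m$ is at most $R\,dt$. Since $T$ is null, $m$-almost every point over $T$ satisfies $(u,\nu)\in\mathcal A(t)$.

Finally, $D_x\theta(t,x_j,u_j)^*\lambda_j\,dt$ converges weak* to the time marginal of $D_x\theta(t,x_*,u)^*\nu\,m$. Outside $T$, this measure equals $D_x\theta[t]^*\lambda\,dt$, by Step 4. On $T$, disintegration of $m$ expresses it as $\zeta\,d\mu$, with $\zeta$ as stated. Passing to the limit in (3.3) gives (3.1). □

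**Remark on the right-hand side.** The counterexample without convexity in [6] has $\theta=u(x+v^2)$, with $(u,v)$ in the unit disk, $\Phi=\{0\}$ and $y=0$. There, $\theta(x,U)\supset[-1/6,1/6]$ for every $x$. Theorem 3.1 thus restores the Weierstrass condition for every $y\in Y$ with $\|y\|_\infty\le1/6$.

The restriction $\alpha<1$ cannot be removed. Take controls $(u,w)\in[-1,1]^2$, and minimize $x_2(1)$ subject to

$$x_1'=w,\qquad x_2'=u^2+k(t)w,\qquad u^3-x_1=y(t),\qquad x_2(0)=0.$$

Here $k(t):=c\sum_{i\ge1}\omega_i^{-3/4}\sin\omega_it$, with $\omega_i=2^i\pi$ and with $c>0$ chosen so that $3c\sum\omega_i^{-1/12}\le1$. The function $k$ is continuous. It is not of bounded variation, since its Fourier coefficients are not $O(1/\omega_i)$.

Let $y$ be *any* function with Lipschitz constant less than $1$. For an admissible process put $v:=x_1+y$, so that $|v'|\le2$. Up to a constant, the cost is $\int|v|^{2/3}+\int kv'$. Truncate $v$ at the levels $\pm1/\omega_i$ and integrate the truncated part by parts. This gives

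$$\Big|\int_0^1v'\sin\omega_it\,dt\Big|\le3\int_0^1\min\{\omega_i|v|,1\}\,dt\le3\omega_i^{2/3}\int_0^1|v|^{2/3}\,dt.$$

Hence $x_1=-y$, $u=0$, $w=-y'$ is optimal, and [H1]–[H4] hold. The conclusions of the theorem would give $p_2\equiv-\lambda_0$ and, by maximization in $w$, $p_1=\lambda_0k$. Bounded variation then forces $\lambda_0=0$ and $p=0$. The rule therefore fails on an open set of Lipschitz right-hand sides, and also on an open set of smooth ones.

**Remark on [H4].** Without convexity, it is not enough to cover a ball at $x_*(t)$ alone. Let $y$ be a scalar Brownian path starting at $0$, and let $R>\|y\|_\infty+1$ be an integer. Minimize $x(0)$ subject to

$$x'=0,\qquad w+ux^2=y(t),\qquad u=\pm1,\qquad0\le uw\le R.$$

Then $\theta(0,U)=[-R,R]\supset B(y(t),1)$. For $x\ne0$, however, $\theta(x,U)$ omits a neighborhood of $0$. Thus $x_*=0$ is the only admissible state. Since $D_x\theta=0$ there, (3.1) makes $p$ constant. Transversality gives $\lambda_0=p(0)=p(1)=0$, contradicting nontriviality.

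**Remark on the measure $\mu$.** The singular term can be unavoidable. For a typical scalar Brownian path $y$, the function $m(c):=|\{t:y(t)\ge c\}|$ is $C^1$, with $m'(c)=-L_1(c)$, where $L_t(c)$ is the local time at level $c$. Choose $c$ with $L_1(c)>0$ and an integer $R>\|y\|_\infty+|c|+1$. Minimize $m(x_1(0))-x_2(1)$ subject to

$$x_1'=0,\quad x_2'=u,\quad x_2(0)=0,\quad x_1+w=y(t),\quad(u,w)\in(\{0\}\times[-R,R])\cup(\{1\}\times[0,R]).$$

The cost is nonnegative, and it vanishes for $x_1=c$, $u=\mathbf 1_{\{y\ge c\}}$. Hypotheses [H1]–[H4] hold. Stationarity in $w$ gives $\lambda=0$ almost everywhere. The adjoint equation and transversality give

$$p_2\equiv\lambda_0,\qquad p_1(0)=-\lambda_0L_1(c),\qquad p_1(1)=0.$$

If $\mu=0$, then $p_1$ is constant and all the multipliers vanish. The conclusions hold instead with $\lambda_0>0$ and $dp_1=d\mu=\lambda_0\,dL_t(c)$. The singular multiplier is a local time.

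**Local covering conditions.** In the last example, a branch of admissible controls disappears when $y$ crosses a level. This is excluded by requiring that every neighborhood of an admissible control value have the covering property:

**[H5]** For every $t\in[0,1]$ and $u\in S(t,x_*(t))$, we have $\operatorname{dist}(u,S(t',x))\to0$ as $(t',x)\to(t,x_*(t))$.

By compactness, [H5] implies [H4]. It involves no derivatives and no rate. For a single equality constraint, the intermediate value theorem shows that [H5] holds whenever no point of $S(t,x_*(t))$ is a local extremum of $\theta(t,x_*(t),\cdot)$ on $U$, since tame sets are locally connected. In particular it holds in the example with $u^3$, so the restriction $\alpha<1$ is needed in the next theorem as well.

**THEOREM 3.2.** *In the setting of Theorem 3.1, with $y\in Y$, assume* [H5]. *Then the conclusions hold with $\mu=0$. Thus $p$ is absolutely continuous, $\lambda$ is summable, and*

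$$-p'(t)=D_xf[t]^*p(t)-D_x\theta[t]^*\lambda(t)\quad\text{a.e.}$$

*Proof.* We show that the measure $\mu$ constructed above vanishes. By [H5] and compactness,

$$\varpi(r):=\sup\big\{\operatorname{dist}(w,S(t,x)):t\in[0,1],\ w\in U,\ |x-x_*(t)|\le r,\ |\theta(t,x,w)-y(t)|\le r\big\}$$

tends to zero with $r$. Fix rational numbers $h\in(0,1]$ and $\eta\in(0,1/(32K)]$. By [H3], there is a rational $\delta\in(0,h]$ such that, for all $j$,

$$\|p_j\|_\infty\,|f(t,x,w)-f(t,x,u)-D_uf(t,x,u)(w-u)|\le h\delta/4$$

whenever $(t,x)\in Z$, $u,w\in U$ and $|w-u|\le\delta$. Choose a rational $\delta'>0$ with $\varpi(2\delta')\le h\delta/4$, and put $\tau=(h,\delta,\delta')$.

Take $j$ so large that $\|\Delta_j\|_\infty\le\delta'$, $\|x_j-x_*\|_\infty\le\delta'$ and $2a_j\le h/4$. Fix a time at which (3.4), (3.6) and these bounds hold. Suppose that $w\in U$ satisfies

$$|w-u_j|\le\delta,\qquad|\theta(t,x_j,w)-\theta(t,x_j,u_j)|\le\delta'.$$

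Then $w$ lies within $h\delta/4$ of $S(t,x_j)$, so (3.4) gives $F_{j,t}(w)-F_{j,t}(u_j)\le Rh\delta/4$. By (3.6) and the choice of $\delta$,

$$\langle\xi_j,w-u_j\rangle\le Rh\delta/4+h\delta/4+4a_j\delta\le Rh\delta.$$

The elements of $\mathcal M$ found in Step 3 are therefore $\tau$-flat.

Since $\varpi(r)\to0$, there are also positive numbers $c_j\to0$ with $\operatorname{dist}(u_j,S(t,x_j))\le c_j$ almost everywhere. Set $r_j:=(2Rc_j/P_j)^{1/2}$. By (3.7), $|\Delta_j|\le r_j$ and $|\lambda_j|\le2Rc_j/r_j$. With the right side evaluated at $(t,x_j(t),y(t))$, it follows that

$$\frac{|\lambda_j|}R\le1+\sum_i\Big(g_i^{\eta,\tau}+\frac{2c_j}{r_j}\mathbf 1_{\{|\rho_i|\le r_j/\eta\}}\Big).$$

By Proposition 2.4(a), the terms containing $c_j$ have integrals at most $Cc_j/\eta$, which tend to zero. Let $O$ be an open neighborhood of $T$ in $[0,1]$, and let $r>0$. Using (2.3) where $|\rho_i|>r$, we obtain

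$$\mu(T)\le\liminf_j\int_O|\lambda_j|\,dt\le C\Big(1+\frac1r\Big)|O|+R\sum_i\sup_{z\in\mathcal Z_\Lambda}\int_0^1g_i^{\eta,\tau}\mathbf 1_{\{|\rho_i|\le r\}}\,dt.$$

Since $T$ is null, we may let $|O|\to0$, and then $r\to0$. Proposition 2.4(b) gives $\mu(T)\le C(\eta+h)$, with $C$ independent of $\eta$ and $h$. Both can be taken arbitrarily small, so $\mu=0$. □
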